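# Hölder sub-regularity in affine optimal control problems with analytic data: an exact threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider optimal control problems that are affine in the control and have analytic data, a free end state and a compact convex polyhedral control set $U$. We ask whether the optimality system is Hölder stable without any second-order or growth condition. Consider the isolated bang-bang extremals whose switching functions have zeros of order at most $\kappa$. We prove that strong Hölder sub-regularity holds at all of them, for all such problems, if and only if $U$ is a segment and $\kappa\le2$. In every other case no modulus of sub-regularity is valid, even for polynomial data. The positive part follows from a Hölder error bound for states and co-states under a pointwise condition on the switching functions. This condition admits non-isolated extremals, and singular arcs along an edge that satisfy the strengthened generalized Legendre–Clebsch condition. If it holds at all optimal controls, the optimal trajectories of the Euler discretization approach the solution set at an algebraic rate. In contrast, the Euler controls can converge arbitrarily slowly to a unique constant optimal control. This happens with $\kappa=1$ whenever $\dim U\ge2$, and with $\kappa=4$ for a scalar control.

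**Key words:** optimal control, affine problems, bang-bang control, singular arcs, metric sub-regularity, Łojasiewicz inequality, Euler discretization

**AMS subject classifications:** 49K40, 49J53, 49J30, 49M25, 32B20

## 1 Introduction

We study the optimal control problem

$$\min\Big\{J(u):=\varphi(x(T))+\int_0^T g(t,x(t),u(t))\,dt\Big\}\tag{1}$$

subject to

$$\dot x(t)=f(t,x(t),u(t)),\qquad x(0)=x^0\in\mathbb R^n,\tag{2}$$

$$u(t)\in U,\qquad t\in[0,T].\tag{3}$$

The functions $f$ and $g$ are affine in $u$, and $U\subset\mathbb R^m$ is a compact convex polyhedron with more than one point. The set of measurable controls satisfying (3) is denoted by $\mathcal U$. The Pontryagin conditions form an inclusion $0\in\mathcal F(y)$ for the triple $y=(x,u,p)$, where $\mathcal F:\mathcal Y\rightrightarrows\mathcal Z$ is specified in Section 2. Its solutions, and also their control components, are called *extremals*.

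A *modulus* is a non-decreasing function $\omega$ on $[0,\infty)$, positive on $(0,\infty)$, with $\omega(0+)=\omega(0)=0$.

**Definition 1.1** *The mapping $\mathcal F$ is strongly metrically sub-regular (SMsR) with modulus $\omega$ at an extremal $\hat y$ if there is $c$ such that $d_{\mathcal Y}(y,\hat y)\le c\,\omega(\|z\|)$ for all $(y,z)$ near $(\hat y,0)$ with $z\in\mathcal F(y)$. It is Hölder SMsR if this holds with $\omega(r)=r^\theta$ for some $\theta>0$.*

Osmolovskii and Veliov [10] obtained this property with $\theta=1$ from a coercivity condition on the first and second variations of $J$, and deduced an error estimate for the Euler scheme. To verify their condition they used the following assumption on the switching function $\hat\sigma$, the gradient of the Hamiltonian in $u$ along $\hat y$. We take $\kappa$ to be a positive integer.

**Assumption (B$_\kappa$).** There are $\gamma_0,\tau_0>0$ such that, for every unit vector $e$ parallel to an edge of $U$ and every zero $t^*$ of $\langle\hat\sigma(\cdot),e\rangle$,
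$$|\langle\hat\sigma(t),e\rangle|\ge\gamma_0|t-t^*|^\kappa\quad\text{for } t\in[0,T],\ |t-t^*|\le\tau_0 .$$

For linear and convex linear-quadratic problems, assumptions of this type yield Hölder estimates for every $\kappa$ [11, 12, 15]. The quantitative results for nonlinear problems known to us need an additional growth or positivity condition; see [2, 5, 10], the survey [8], and [7] for singular arcs. On the qualitative side, Domínguez Corella and Wachsmuth [6] relate sub-regularity, with no rate, to the extremal being bang-bang and isolated.

In finite dimensions an isolated solution of an analytic system is always Hölder stable, by the Łojasiewicz inequality. Simon [13] carried this inequality over to elliptic variational problems. It is therefore natural to ask whether analyticity makes the growth conditions unnecessary in affine control problems. The next theorem gives the answer for every pair $(U,\kappa)$. Assumption (A), stated in Section 2, requires analytic data and bounded trajectories.

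**Theorem 1.1** *Fix $U$ and $\kappa$.*

*(a) If $U$ is a segment and $\kappa\le2$, then for every problem satisfying (A) the mapping $\mathcal F$ is Hölder SMsR at every isolated extremal satisfying (B$_\kappa$).*

*(b) In all other cases, for every modulus $\omega$ there is a problem with polynomial data satisfying (A), and an isolated extremal satisfying (B$_\kappa$), at which $\mathcal F$ is not SMsR with modulus $\omega$. If $\dim U\ge2$, this extremal can be chosen to be the unique global minimizer.*

Part (a) is derived in Section 3 from a more general error bound, which holds under a pointwise condition (K) that allows several controls and singular arcs. The main step shows that every approximate extremal is close to a concatenation of boundedly many analytic arcs. It builds on Sussmann's method [14] for bounding the number of switchings of exact extremals.

Part (b) is proved in Sections 4 and 5. We construct controls near the reference one that perform an integer number of small oscillations, so that stability depends on the rational approximations of a coefficient of the problem. The use of Liouville numbers to force arbitrary rates is classical for algebraic differential equations [3]. Loss of subanalyticity in optimal control is known near abnormal geodesics [1], whereas our reference extremals are normal and bang-bang.

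Section 6 treats the Euler scheme. Its rate is algebraic under (A) and (K), but it can be arbitrarily slow for a unique solution with $\dim U\ge2$, $\kappa=1$, or with $\dim U=1$, $\kappa=4$. For *minimizers* the case $\dim U=1$, $\kappa=3$ is left open, since the extremal constructed in that case is not a minimizer.

## 2 Preliminaries

**Assumption (A).** The functions $f,g,\varphi$ are real analytic for $(t,x)$ in a neighborhood of $[0,T]\times\mathbb R^n$. For all $u\in\mathcal U$ the solutions $x_u$ of (2) exist on $[0,T]$ and are uniformly bounded.

This assumption is in force throughout. The letters $c,C$ denote positive constants that may change from line to line, and $a_\pm=\max\{\pm a,0\}$.

Set $H=g+\langle p,f\rangle$ and $\sigma(t,x,p)=\nabla_uH$. As in [10], $\mathcal Y$ consists of the triples $(x,u,p)\in W^{1,1}\times\mathcal U\times W^{1,1}$ with $x(0)=x^0$, where $\mathcal U$ carries the $L^1$-metric, and $\mathcal Z=L^1\times L^1\times\mathbb R^n\times L^\infty$. With $N_U$ the normal cone,

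$$\mathcal F(y)=\big(-\dot x+f,\ \ \dot p+\nabla_xH,\ \ p(T)-\nabla\varphi(x(T)),\ \ \sigma+N_U(u(\cdot))\big).\tag{4}$$

For $u\in\mathcal U$ let $p_u$ solve the adjoint equation with $p_u(T)=\nabla\varphi(x_u(T))$. Put $y_u=(x_u,u,p_u)$, $\sigma_u(t)=\sigma(t,x_u(t),p_u(t))$ and

$$q_u(t)=\Big(t,\ x_u(t),\ p_u(t),\ \int_0^tg(t',x_u(t'),u(t'))\,dt'\Big).$$

A hat marks the objects belonging to a reference extremal $\hat u$. The Grönwall inequality, preceded in the second case by an integration by parts, gives

$$d_{\mathcal Y}(y_u,y_v)\le C\|u-v\|_1,\qquad \|q_u-q_v\|_\infty\le C\max_t\Big|\int_0^t(u-v)\,dt'\Big|.\tag{5}$$

In particular, $u\mapsto q_u$ is continuous from the weakly compact set $\mathcal U\subset L^2$ to the uniform norm. We also use the standard expansion (cf. [10, (15), (16)])

$$\Big|J(v)-J(u)-\int_0^T\langle\sigma_u,v-u\rangle\,dt\Big|\le C\|x_v-x_u\|_\infty\|v-u\|_1.\tag{6}$$

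We call $u\in\mathcal U$ an *$\varepsilon$-extremal* if for a.e. $t$ the point $u(t)$ minimizes $\langle\sigma_u(t)-\rho,\cdot\rangle$ on $U$ for some $|\rho|\le\varepsilon$.

**Remark 2.1** If $u$ is an $\varepsilon$-extremal, then $z\in\mathcal F(y_u)$ for some $\|z\|\le\varepsilon$. Conversely, let $z\in\mathcal F(y)$ with $y=(x,u,p)$ in a bounded set. By the Grönwall inequality, $d_{\mathcal Y}(y,y_u)\le C\|z\|$ and $u$ is a $C\|z\|$-extremal. Thus it suffices to study $\varepsilon$-extremals.

**Remark 2.2** Let $\hat u$ be a local minimizer in $L^1$. Suppose that $u$ is close to $\hat u$ and $J(u)\le J(\hat u)+\varepsilon^2$ with a small $\varepsilon>0$. Ekeland's principle gives a local minimizer $v$ of $J+\varepsilon\|\cdot-v\|_1$ with $\|v-u\|_1\le\varepsilon$ and $J(v)\le J(u)$. By (6), $v$ is an $\varepsilon$-extremal.

**Lemma 2.1** *Under (B$_\kappa$), every $\varepsilon$-extremal satisfies $\|u-\hat u\|_1\le C(\varepsilon+\|q_u-\hat q\|_\infty)^{1/\kappa}$.*

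**Proof.** A linear function that is non-constant on every edge has a unique minimizer on $U$, determined by its signs on the edge directions. Hence $u(t)=\hat u(t)$ unless $|\langle\hat\sigma(t),e\rangle|\le r:=\varepsilon+\|\sigma_u-\hat\sigma\|_\infty$ for some edge direction $e$. By (B$_\kappa$), these times have measure at most $Cr^{1/\kappa}$. Q.E.D.

The next lemma is from [14]. We include a short proof.

**Lemma 2.2** *Let $\phi=(\phi_0,\dots,\phi_{k-1})\not\equiv0$ solve, on a subinterval of $[0,T]$, the system*
$$\dot\phi_i=\phi_{i+1}+\sum_{j\le i}m_{ij}(t)\phi_j,\qquad\phi_k:=0,$$
*with measurable coefficients $|m_{ij}|\le C$. Then the number of zeros of $\phi_0$ is bounded in terms of $k$, $C$ and $T$.*

**Proof.** Write $\dot\phi=M\phi$. On an interval of sufficiently small length, depending only on $k$ and $C$, the fundamental matrix $X$ with $X(t_0)=I$ is close to $I$. It therefore factors as $X=LV$, where $L$ is lower triangular with positive diagonal and $V$ is upper triangular with unit diagonal.

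The identity $L^{-1}\dot L+\dot VV^{-1}=L^{-1}ML$ shows that $\psi=V\phi(t_0)$ satisfies $\dot\psi_i=(L_{i+1,i+1}/L_{ii})\psi_{i+1}$ and $\dot\psi_{k-1}=0$. By Rolle's theorem, $\phi_0=L_{00}\psi_0$ has at most $k-1$ zeros in this interval. Q.E.D.

Finally, we recall the Łojasiewicz inequality [4, Theorem 6.4]. If $\Delta\ge0$ is a continuous subanalytic function on a compact subanalytic set $\Xi$, and $\Delta$ has a zero, then for some $C,\vartheta>0$

$$\operatorname{dist}(\xi,\Delta^{-1}(0))\le C\Delta(\xi)^\vartheta,\qquad\xi\in\Xi.\tag{7}$$

## 3 Hölder sub-regularity of the optimality mapping

The curve $q_u$ solves $\dot q=F_{u(t)}(q)$, where $F_v=(1,f,-\nabla_xH,g)|_{u=v}$ is analytic in $q$ and affine in $v$. We write $F_vS$ for the derivative of a function $S$ along $F_v$.

With an edge $[v_0,v_1]$ of $U$ we associate $S=\langle\sigma,v_1-v_0\rangle$. In the variables $(x,p)$, the difference $F_{v_1}-F_{v_0}$ is the Hamiltonian field of $S$, so it annihilates $S$. We may thus define

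$$S_1:=F_{v_0}S=F_{v_1}S,\qquad A_0:=F_{v_0}S_1,\qquad A_1:=F_{v_1}S_1.$$

Let $\hat U(t)$ be the face of $U$ on which $\langle\hat\sigma(t),\cdot\rangle$ is minimal.

**Assumption (K).** For every $t\in[0,T]$, at least one of the following holds at the point $\hat q(t)$:

- **(K1)** for every edge of $\hat U(t)$, we have $F_vS\ne0$ for all $v\in\hat U(t)$;
- **(K2)** $\hat U(t)$ is an edge, and $A_0>0$ or $A_1<0$.

**Remark 3.1** Condition (K1) is void if $\hat U(t)$ is a vertex. Assumption (K) holds in each of the following cases.

(i) *All faces $\hat U(t)$ are vertices or edges, and (B$_2$) holds.* Let $\hat U(t^*)$ be an edge at which (K1) fails, so that $S=S_1=0$. On a one-sided neighborhood of $t^*$ the function $S(\hat q(t))$ has a fixed sign, say positive. There $\hat u=v_0$ and $S(\hat q(t))=\frac12A_0(t-t^*)^2+O(|t-t^*|^3)$. Hence (B$_2$) gives $A_0>0$.

(ii) *All faces $\hat U(t)$ are vertices or edges, and $A_0>A_1$ whenever $\hat U(t)$ is an edge with $S_1=0$.* This is the strengthened generalized Legendre–Clebsch condition. Singular arcs and zeros of any order are allowed.

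(iii) *(B$_1$) holds and the matrix $H_{ux}f_u$ is symmetric along $\hat y$.* Then $F_vS$ does not depend on $v$ along $\hat y$, and (K1) follows.

**Theorem 3.1** *Let (A) hold, and let the extremal $\hat u$ satisfy (K). There are $r,C>0$ and $\theta\in(0,1]$ with the following property. For every $\varepsilon$-extremal $u$ with $\varepsilon\le r$ and $\|q_u-\hat q\|_\infty\le r$ there is an extremal $\bar u$ such that*
$$\|q_u-q_{\bar u}\|_\infty\le C\varepsilon^\theta .$$
*If also $J(u)\le J(\hat u)+\varepsilon$, then $\bar u$ can be chosen with $J(\bar u)\le J(\hat u)$.*

An $\varepsilon$-extremal is not restricted by the minimum condition where its switching function is small, so the proof needs some preparation. By a *feedback* $\mathbf u$ we mean either a vertex of $U$, regarded as a constant function of $q$, or the singular feedback of an edge,

$$\mathbf u(q)=v_1+\lambda_*(q)(v_0-v_1),\qquad\lambda_*=-\frac{A_1}{A_0-A_1},$$

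defined where $A_0\ne A_1$. There are finitely many feedbacks, and each is analytic on its domain. The violation of (3) and of the minimum condition is measured by

$$\gamma_{\mathbf u}(q)=\operatorname{dist}(\mathbf u(q),U)+\max_{v\in U}\langle\sigma(q),\mathbf u(q)-v\rangle_+.$$

**Proposition 3.1** *Under (A) and (K) there are $r,N,C>0$ with the following property. Let $u$ be an $\varepsilon$-extremal with $0<\varepsilon\le r$, and let $q=q_u$ satisfy $\|q-\hat q\|_\infty\le r$. Then $[0,T]$ splits into at most $N$ intervals $I$, each with a feedback $\mathbf u$, such that*

$$\max_{t',t''\in I}\Big|\int_{t'}^{t''}\big(\dot q-F_{\mathbf u(q)}(q)\big)dt\Big|+\int_I\gamma_{\mathbf u}(q)\,dt\le C\sqrt\varepsilon.\tag{8}$$

*Moreover, $q(I)$ lies in a compact subset of the domain of $\mathbf u$ that does not depend on $u$ or $\varepsilon$.*

**Proof.** If $\int_I|u-v|\,dt\le C\sqrt\varepsilon$ for a vertex $v$, then (8) holds with $\mathbf u=v$. In particular, any interval of length at most $C\sqrt\varepsilon$ is acceptable.

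For each $t^*$ we choose a small ball around $\hat q(t^*)$, on whose closure the inequalities and identities used below hold. For $q$ in this ball and small $|\rho|$, all minimizers of $\langle\sigma(q)-\rho,\cdot\rangle$ lie in $\hat U(t^*)$. By compactness, for small $r$ there is a fixed finite partition of $[0,T]$ such that on each piece $q(t)$ stays in one of these balls. It suffices to subdivide one such piece.

We write $S(t)$ for $S(q(t))$, and similarly for other functions. Put $\varepsilon'=\varepsilon\operatorname{diam}U$.

*Step 1: the case (K1).* For each edge of $\hat U(t^*)$, the function $S(t)$ is monotone with $|\dot S|\ge c$. So $\{|S|\le\varepsilon'\}$ is an interval of length at most $C\varepsilon$. On each interval that remains after removing these, $u$ equals a fixed vertex, as in Lemma 2.1.

*Step 2: reduction in the case (K2).* Exchanging $v_0$ and $v_1$ if necessary, we assume $A_0\ge c$ on the ball. Write $u=v_1+\lambda(t)(v_0-v_1)$ with $\lambda\in[0,1]$, and put $D=A_0-A_1$. Then $\dot S=S_1$ and

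$$\ddot S=A_1+\lambda D,\qquad\lambda=1\ \text{ where }S>\varepsilon',\qquad\lambda=0\ \text{ where }S<-\varepsilon'.\tag{9}$$

If $A_1>0$ at the center, we may assume $\ddot S\ge c$. Then $\{|S|\le\varepsilon'\}$ consists of at most two intervals of length at most $C\sqrt\varepsilon$, and we are done. Otherwise we may assume $D\ge c$ on the ball.

The function $S$ is strictly convex where $S>\varepsilon'$. Hence $\{S\le\varepsilon'\}$ is an interval, and $u=v_0$ outside it. Remove a piece of length $\sqrt\varepsilon$ from each end of this interval. It remains to subdivide the compact interval $I$ that is left, if there is one.

Let $Z=\{t\in I:S(t)\ge-\varepsilon'\}$. For $t\in Z$ we have $S(t\pm\sqrt\varepsilon)\le\varepsilon'$. Since $|\ddot S|\le C$, this implies $|\dot S(t)|\le C\sqrt\varepsilon$.

For a compact interval $I'\subset I$, let $I''$ be the convex hull of $I'\cap Z$. Then $\lambda=0$ on $I'\setminus I''$, and integration of (9) over $I''$ gives

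$$\int_{I'}\lambda\,dt\le C_1\int_{I'}(A_1)_-\,dt+C\sqrt\varepsilon.\tag{10}$$

*Step 3: the sign of $A_1$.* Let $t_0$ be the left end of $I$, and set

$$\Lambda(t)=\int_{t_0}^t\lambda,\qquad\Gamma(t)=C_1\int_{t_0}^t|A_1|,\qquad\Lambda_1(t)=\Gamma(t)+\min_{t_0\le t'\le t}(\Lambda-\Gamma)(t').$$

By (10), $R:=\Lambda-\Lambda_1$ satisfies $0\le R\le C\sqrt\varepsilon$. The running minimum is non-increasing, and its derivative equals $0$ or $\lambda-\dot\Gamma$ almost everywhere. So $0\le\dot\Lambda_1\le\dot\Gamma$. Therefore $\lambda=b(t)A_1+\dot R$ with a measurable $b$ such that $|b|\le C_1$.

Define $G_i=F_{v_1}^iA_1$. The ring of analytic germs at $\hat q(t^*)$ is Noetherian. Hence, for some $k\ge1$ and on a sufficiently small ball, $G_k=\sum_{j<k}a_jG_j$ with analytic $a_j$. Along $q$ we have

$$\dot G_i=G_{i+1}+(bG_0+\dot R)E_i,\qquad E_i:=(F_{v_0}-F_{v_1})G_i,\qquad i<k.$$

If the terms $\dot RE_i$ are dropped, this is a linear system of the form in Lemma 2.2. Let $\phi$ solve that system with $\phi_i(t_0)=G_i(t_0)$. The functions $E_i(t)$ are uniformly Lipschitz, so $|\int_{t_0}^t\dot RE_i|\le C\sqrt\varepsilon$. The Grönwall inequality then gives $|A_1-\phi_0|\le C\sqrt\varepsilon$.

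By Lemma 2.2, $I$ splits into boundedly many compact intervals $I'$, on each of which either $A_1\ge-C\sqrt\varepsilon$ or $A_1\le C\sqrt\varepsilon$.

*Step 4: choice of the feedbacks.* On an interval of the first kind, (10) gives $\int_{I'}\lambda\le C\sqrt\varepsilon$, and we take $\mathbf u=v_1$.

On an interval of the second kind, $u=v_1$ outside $I''$. On each component of $I''\setminus Z$ we have $\ddot S=A_1\le C\sqrt\varepsilon$, while $|\dot S|\le C\sqrt\varepsilon$ at both ends. Integrating from either end gives $|\dot S|\le C\sqrt\varepsilon$ on all of $I''$, and hence also $|S|\le C\sqrt\varepsilon$.

On $I''$ we take the singular feedback. By (9),

$$\dot q-F_{\mathbf u(q)}(q)=\ddot S\,\frac{F_{v_0}-F_{v_1}}{D},$$

and integration by parts bounds the first term in (8). Furthermore, $-C\sqrt\varepsilon\le\lambda_*<1$, and the minimum of $\langle\sigma,\cdot\rangle$ on $U$ is attained on the edge. So $\gamma_{\mathbf u}(q)\le C\sqrt\varepsilon$. Q.E.D.

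**Proof of Theorem 3.1.** We may assume $\varepsilon>0$. Proposition 3.1 assigns to $u$ times $0=t_0\le\dots\le t_\nu=T$ and feedbacks $\mathbf u_1,\dots,\mathbf u_\nu$, with $\nu\le N$. There are only finitely many such sequences of feedbacks, so we fix one.

For $\xi=(p^0,t_1,\dots,t_{\nu-1})$, let $q^\xi=(t,x^\xi,p^\xi,j^\xi)$ start at $(0,x^0,p^0,0)$ and follow the field $F_{\mathbf u_i(q)}(q)$ from $t_{i-1}$ to $t_i$. The set $\mathcal D$ of parameters for which this composition of flows exists is open.

Let $\xi_u$ consist of $p_u(0)$ and the times assigned to $u$. By (8) and the Grönwall inequality, for small $\varepsilon$ we have $\xi_u\in\mathcal D$ and $\|q^{\xi_u}-q_u\|_\infty\le C\sqrt\varepsilon$. The arcs of $q^{\xi_u}$ stay in fixed compact subsets of the domains of their feedbacks, so all $\xi_u$ lie in one compact subset of $\mathcal D$. Cover it by finitely many closed cubes in $\mathcal D$, and intersect their union with $\{0\le t_1\le\dots\le t_{\nu-1}\le T\}$. We obtain a compact semialgebraic set $\Xi$, on which $\xi\mapsto q^\xi$ is Lipschitz in the uniform norm.

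On $\Xi$ define

$$\Delta(\xi)=|p^\xi(T)-\nabla\varphi(x^\xi(T))|+\sum_{i=1}^\nu(t_i-t_{i-1})\max_{t_{i-1}\le t\le t_i}\gamma_{\mathbf u_i}(q^\xi(t)).$$

The point $q^\xi(t_{i-1}+s(t_i-t_{i-1}))$ is analytic in $(\xi,s)$, and maximization over $s\in[0,1]$ preserves subanalyticity. Hence $\Delta$ is continuous and subanalytic. If $\Delta(\xi)=0$, the feedbacks generate a feasible control $\bar u$, which is an extremal with $q_{\bar u}=q^\xi$.

A non-negative function $\gamma$ with a fixed bound and a fixed Lipschitz constant on $I\subset[0,T]$ satisfies $(|I|\max\gamma)^2\le C\int_I\gamma$. So (8) gives $\Delta(\xi_u)\le C\varepsilon^{1/4}$. If $\Delta$ has no zeros, the fixed sequence of feedbacks does not occur for small $\varepsilon$. Otherwise (7) proves the first claim.

For the second claim, add $(\varphi(x^\xi(T))+j^\xi(T)-J(\hat u))_+$ to $\Delta$ and repeat the argument. Q.E.D.

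**Corollary 3.1** *Let (A) hold, and let the extremal $\hat u$ satisfy (K) and (B$_\kappa$) for some $\kappa$.*

*(a) $\mathcal F$ is Hölder SMsR at $\hat y$ if and only if $\hat y$ is an isolated extremal.*

*(b) If $\hat u$ is a strict local minimizer in $L^1$, then $J(u)-J(\hat u)\ge c\|u-\hat u\|_1^{2\kappa/\theta}$ near $\hat u$, with $\theta$ from Theorem 3.1.*

**Proof.** (a) Necessity is clear. Let $\hat y$ be isolated, and let $u$ be an $\varepsilon$-extremal with $\varepsilon$ and $\|u-\hat u\|_1$ small. By Lemma 2.1, the extremal $\bar u$ from Theorem 3.1 is close to $\hat u$ in $L^1$, so $\bar u=\hat u$. Lemma 2.1 now gives $\|u-\hat u\|_1\le C\varepsilon^{\theta/\kappa}$. The claim follows from (5) and Remark 2.1.

(b) Put $\varepsilon^2=J(u)-J(\hat u)$ and take $v$ from Remark 2.2. The second claim of Theorem 3.1, applied to $v$, again yields $\bar u=\hat u$. Hence $\|u-\hat u\|_1\le\varepsilon+C\varepsilon^{\theta/\kappa}$. Q.E.D.

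Together with Remark 3.1(i), this proves Theorem 1.1(a).

**Remark 3.2** The Hölder exponent cannot be bounded below in terms of $\kappa$. Take $U=[0,1]$, $\dot x=u$, $x(0)=0$ and $J=\int_0^1tu\,dt-\frac12x(1)^2+x(1)^{k+1}$. The only extremal is $\hat u=0$, and $\hat\sigma(t)=t$. But the indicator function of $[0,a]$ is a $(k+1)a^k$-extremal.

## 4 The case of a zero of order three

From now on a modulus $\omega$ is fixed. Choose powers of two $b_1=4,b_2,\dots$ such that

$$b_{k+1}\ge b_k^2,\qquad\omega(b_{k+1}^{-1/2})\le b_k^{-2},\tag{11}$$

and set

$$\alpha=\sum_{k\text{ even}}\frac1{b_k},\qquad\beta=\sum_{k\text{ odd}}\frac1{b_k}.\tag{12}$$

Both numbers lie in $(0,1)$. They are irrational, since their binary expansions are not eventually periodic. Let $a_k/b_k$ be the partial sum in (12) that ends with $1/b_k$. It differs from the full sum by at most $2/b_{k+2}$.

**Remark 4.1** Suppose that for infinitely many $k$ there is a $(C/b_{k+2})$-extremal whose $L^1$-distance to $\hat u$ lies between $c/b_k$ and $C/b_k$. Then $\mathcal F$ is not SMsR with modulus $\omega$ at $\hat y$, because $\omega(C/b_{k+2})\le b_k^{-2}$ for large $k$.

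The functionals below contain integrals whose integrands depend polynomially on terminal values of the states. We bring them to the form (1) by expanding in these values and making each resulting integral a new state. All systems obtained in this way have polynomial data and satisfy (A).

**Theorem 4.1** *Let $U=[0,1]$. There is a polynomial problem with an isolated extremal satisfying (B$_3$), at which $\mathcal F$ is not SMsR with modulus $\omega$.*

**Proof.** Let $T=3$, let $\hat u$ be the indicator function of $[1,2]$, and consider

$$\dot w=-u+(1-u)(1-w),\quad w(0)=1,\qquad\dot s=u,\quad s(0)=-1.$$

Put $\tau=s(3)$, $\delta=\tau^2$, $\mu=\int_0^3tu\,dt-\frac32$ and

$$J_0(u)=\int_0^3w^2(w+\delta)u\,dt-\frac{\tau^2}3-\frac{\tau^7}{21}.$$

Introduce the quadratic polynomials in $s$

$$\psi(s)=\Big(s-\frac{\alpha\tau}2\Big)\Big(s-\frac{(1+\alpha)\tau}2\Big),\qquad\chi=2\psi-\frac\delta3\psi'+\frac{\delta^2}{18}\psi''.$$

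Taylor expansion at $s_0$ shows that

$$\int_{s_0}^{s_0+\delta}(s-s_0)\chi(s)\,ds=\delta\int_{s_0}^{s_0+\delta}\psi(s)\,ds\quad\text{for all }s_0.\tag{13}$$

The objective functional is $J=J_0+\mu\Psi^2+\mu^3/3$, where

$$\Psi=\int_0^3\chi(s)\,w\,u\,dt+\int_{-1}^0s\chi(s)\,ds+\delta\Big(\int_0^{\alpha\tau/2}+\int_{(1+\alpha)\tau/2}^\tau\Big)\psi(s)\,ds .$$

At a control with $\mu=\Psi=0$, the functionals $J$ and $J_0$ have the same switching function.

*Step 1: a family of extremals of $J_0$.* For $J_0$ the co-state of $s$ is the constant

$$E=2\tau\int_0^3w^2u\,dt-\tfrac23\tau-\tfrac13\tau^6.$$

Let $G(w)=w^2(w+\delta)+E$, and let $p$ be the co-state of $w$. Then

$$H=u\,(G(w)-p)+(1-u)\,p\,(1-w),\qquad\dot p=-uG'(w)+(1-u)p,\quad p(3)=0.\tag{14}$$

A *rest* is an interval with $w=0$ and $u=1/2$. A *loop* starts at $w=0$, uses $u=1$ until $w=-\delta$, and then uses $u=0$ until $w=0$. A *chain* is a control that equals $0$ up to a time $t_1>0$, equals $1$ on $[t_1,t_1+1]$, continues with $N$ loops and some rests in any order, and ends with $u=0$.

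Let $\Sigma\subset[0,\tau]$ be the set of values taken by $s$ during the loops. It is a union of $N$ non-overlapping intervals of length $\delta$. Direct integration and (13) give, for a chain,

$$E=\tfrac13\tau^6(2N\tau-1),\qquad\Psi=\delta\Big(\int_0^\tau\psi_+\,ds-\int_\Sigma\psi\,ds\Big).\tag{15}$$

A chain with $E=0$ is an extremal of $J_0$. Indeed, (14) is solved by $p=G(1)e^{t-t_1}$ on $[0,t_1]$, by $p=G(w)$ where $u=1$, and by $p=0$ elsewhere. The switching function equals $G(1)(1-e^{t-t_1})$, $-G(w)(1-w)$ and $G(w)$, respectively. It has the required signs and vanishes on rests.

In particular, $\hat u$ is a chain with $\tau=\mu=\Psi=0$, so it is an extremal of $J$. On the three unit intervals $\hat\sigma$ equals

$$1-e^{t-1},\qquad-(2-t)^3(t-1),\qquad(1-e^{2-t})^3.$$

Hence (B$_3$) holds.

*Step 2: $\hat u$ is isolated.* Let $u$ be an extremal of $J$ close to $\hat u$. Then $u=0$ near $t=0$ and near $t=3$, and the Hamiltonian of $J$ vanishes at both ends. Time enters the data only through $\mu$, so the Hamiltonian has derivative $(\Psi^2+\mu^2)u$ along the extremal. It follows that $\mu=\Psi=0$. Thus $u$ is an extremal of $J_0$, and $H\equiv0$ along it.

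There is $t_1$ such that $w=1$ and $u=0$ on $[0,t_1]$, while $w<1$ afterwards. For $t>t_1$, the identity $\min\{G(w)-p,\ p(1-w)\}=0$ shows that $0\le p\le G(w)$, and that the switching function vanishes only where $G(w)=0$. So $u$ is constant and $w$ is strictly monotone on every interval where $G(w)>0$. By (14), $w$ can remain at a root of $G$ for a positive time only if this root is multiple.

Consequently $w$ first descends to the largest root $w^*$ of $G$. Once it rises above $w^*$ again, $u=0$ until the end.

Suppose that $w^*$ is simple. Then $w$ turns back immediately, so $\tau=-w^*$ and

$$0=G(-\tau)=-\tau^3+\tfrac53\tau^4-\tfrac13\tau^6.$$

Since $\tau$ is small, $\tau=0$ and $G=w^3$, a contradiction.

Hence $w^*$ is multiple. Since $G'=w(3w+2\delta)$ and $w^*$ is the largest root, $w^*=0$ and $E=0$. If $\tau=0$, then $u$ is a translate of $\hat u$, and $\mu=0$ gives $u=\hat u$.

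Otherwise $\tau>0$. Every excursion of $w$ below zero is then a loop, so $u$ is a chain. By (15), $\tau=1/(2N)$ and $\Sigma=[0,\alpha\tau/2]\cup[(1+\alpha)\tau/2,\tau]$. Thus $\alpha\tau/(2\delta)=\alpha N$ is an integer, which is impossible.

*Step 3: approximate extremals.* For large even $k$ put $N=b_k$ and $\tau=1/(2b_k)$. Take the chain with $a_k$ loops, then a rest of duration $\tau$, then $b_k-a_k$ loops. Choose $t_1=1+O(\tau)$ so that $\mu=0$. The distance of this chain to $\hat u$ lies between $\tau$ and $C\tau$.

By (15), it is an extremal of the problem with $a_k/b_k$ in place of $\alpha$. This parameter enters only the terminal cost, and does so polynomially. So the chain is a $(C/b_{k+2})$-extremal of the given problem, and Remark 4.1 applies. Q.E.D.

Translation of $\hat u$ changes $J$ by $\mu^3/3$, so this extremal is not a minimizer. We turn to minimizers next.

## 5 Unique minimizers with arbitrarily slow growth

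We first construct a polynomial functional that counts oscillations. Let $\ell,\delta\ge0$, and let $e:[0,\ell]\to\mathbb R$ be such that $e(s)+2s$ is non-decreasing. Define

$$\zeta(s)=\int_0^se,\qquad M_i=\frac{2i+1}2\int_0^\ell e^{2i}\,ds,$$

$$P=M_5-10\delta^2M_4+33\delta^4M_3-40\delta^6M_2+16\delta^8M_1,$$

$$Q_\alpha=\frac{4\delta^2M_1-M_2}3-\alpha\Big(\frac{M_2-\delta^2M_1}{24}+\delta^5\Big),$$

and, with $\alpha,\beta$ from (12),

$$W(e,\delta)=\int_0^\ell(e^2+2\zeta)^2\,ds+\zeta(\ell)^2+P^2+Q_\alpha^2Q_\beta^2.\tag{16}$$

A *tooth of height $r$* is an interval of length $2r$ on which $e$ decreases with slope $-1$ from $0$ to $-r$, jumps to $r$, and decreases with slope $-1$ to $0$.

**Lemma 5.1** *Let $\delta>0$.*

*(a) If $e$ has $n_1$ teeth of height $\delta$ and $n_2$ teeth of height $2\delta$, and vanishes elsewhere, then the first three terms in (16) vanish and $Q_\alpha=\delta^5\big(n_1-\alpha(n_2+1)\big)$.*

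*(b) For every $e$ as above, $W(e,\delta)>0$.*

**Proof.** On a tooth, $e^2+2\zeta=0$. If $e$ consists of teeth of heights $r_j$ and vanishes elsewhere, then

$$M_i=\sum_jr_j^{2i+1},\qquad P=\sum_jr_j^3(r_j^2-\delta^2)^2(r_j^2-4\delta^2)^2.$$

This gives (a).

Suppose that $W=0$. Then $|e|=\sqrt{-2\zeta}$ a.e., and $\zeta(0)=\zeta(\ell)=0$. On a component of $\{\zeta<0\}$, the derivative of $\sqrt{-2\zeta}$ is $-\operatorname{sign}e$. Since $e$ has no downward jumps, it cannot pass from positive to negative values within the component. Hence every component is a tooth.

From $P=0$, all heights are $\delta$ or $2\delta$, so there are finitely many teeth. By (a) and the irrationality of $\alpha$ and $\beta$, we get $Q_\alpha Q_\beta\ne0$, a contradiction. Q.E.D.

We use $W$ in two problems. In both, $T=1$, the reference control $\hat u=0$ is a vertex of $U$, and

$$\dot\eta=l_1(u),\qquad\dot s=l_2(u),\qquad\eta(0)=s(0)=0,\qquad\tau=\eta(1),$$

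$$J(u)=J_0(u)+W(e,\tau^2)+\Big[\int_0^1\eta\,l_1(u)\,dt-\frac{\tau^2}2\Big].\tag{17}$$

Here $e$ is regarded as a function of the non-decreasing variable $s$. Thus $\ell=s(1)$, and $ds=l_2(u)\,dt$ in all integrals defining $W$. The bracket in (17) is identically zero; it will matter only for the Euler scheme.

**Problem I** ($\dim U\ge2$). Translate $U$ so that $0$ is a vertex. Choose edges $[0,v_1]$ and $[v_1,v_2]$ with $v_2\ne0$. Choose affine functions $l_0,l_1,l_2$ that are non-negative on $U$ and whose zero sets in $U$ are $[v_1,v_2]$, $\{0\}$ and $[0,v_1]$, respectively. We may assume that $l_1$ is non-constant on every edge, and that $l_0(0)=l_1(v_1)=1$ and $l_2(v_2)=l_1(v_2)$. Set

$$J_0(u)=\int_0^1l_1(u(t))\int_0^tl_0(u(t'))\,dt'\,dt,\qquad e=\eta(t)-2s(t)-\eta(1)+2s(1).$$

For $U=[0,1]^2$ we take $l_0=1-u_1$, $l_1=u_1+u_2$ and $l_2=2u_2$.

**Problem II** ($U=[0,1]$). Set $l_1(u)=l_2(u)=u$, $J_0=0$ and $e=t-\frac12-2s(t)$.

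The modulus $\omega$ affects these problems only through the two coefficients $\alpha$ and $\beta$.

**Theorem 5.1** *In both problems $\hat u=0$ is the unique global minimizer. It satisfies (B$_1$) in Problem I and (B$_4$) in Problem II. There are controls $u^k$ with*

$$c/b_k\le\|u^k-\hat u\|_1\le C/b_k,\qquad J(u^k)-J(\hat u)\le b_{k+2}^{-2},\tag{18}$$

*and $\mathcal F$ is not SMsR with modulus $\omega$ at $\hat y$. In Problem I the extremal $\hat u$ is isolated, and for $U=[0,1]^2$ it is the only extremal.*

**Proof.** We have $J(0)=0$. If $u\ne0$, then $\tau>0$, and Lemma 5.1(b) gives $J(u)>0$.

Up to $O(\|u\|_1^2)$, the cost equals $\int t\,l_1(u)\,dt$ in Problem I and $\int(t-\frac12)^4u\,dt$ in Problem II. By (6), $\langle\hat\sigma(t),v\rangle=t\,l_1(v)$ for $v\in U$ in the first case, and $\hat\sigma(t)=(t-\frac12)^4$ in the second. This gives (B$_1$) and (B$_4$).

Put $\tau=1/(12b_k)$ and $\delta=\tau^2$. We realize $a_k$ teeth of height $\delta$ and $b_k-1$ teeth of height $2\delta$. Their total length $\ell_0$ is at most $6b_k\delta=\tau/2$.

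- In Problem I, use $v_1$ for the time $\tau-2\ell_0$. Then produce the teeth, with $v_2$ for the slopes and $v_1$ for the jumps, and finish with $u=0$. The teeth increase $\eta$ by $2\ell_0$, so $\eta(1)=\tau$, and $e=0$ when they begin.
- In Problem II, use $u=0$ up to $t=\frac12$. Then produce the teeth, with $u=1$ for the slopes and $u=0$ for the jumps. Continue with $u=\frac12$ until $s=\tau$, and finish with $u=0$.

For the resulting control $u^k$ we have $J_0=0$, and Lemma 5.1(a) gives

$$\sqrt{J(u^k)}=\delta^{10}|a_k-\alpha b_k|\,|a_k-\beta b_k|\le\frac{2\delta^{10}b_k^2}{b_{k+2}}\le\frac1{b_{k+2}}.$$

This proves (18). Remarks 2.2 and 4.1 show that SMsR with modulus $\omega$ fails.

It remains to exclude other extremals in Problem I. Let $u$ be an extremal with $\tau\le2$. This covers all extremals near $\hat u$, and all extremals if $U=[0,1]^2$. For $\lambda\in(0,1)$ put $t_\lambda=(\lambda-\lambda^2)\tau$, and note that $t_\lambda+\lambda^2\le1$. Define

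$$u_\lambda(t)=\begin{cases}v_1,&t<t_\lambda,\\ u\big((t-t_\lambda)/\lambda^2\big),&t_\lambda\le t\le t_\lambda+\lambda^2,\\0,&t>t_\lambda+\lambda^2.\end{cases}$$

For this control $\tau$ is replaced by $\lambda\tau$. The first and last pieces contribute nothing to the integrals in $J_0$ and $W$. On the middle piece, the quantities $s$, $e$ and $\int_0^tl_0(u)$ are multiplied by $\lambda^2$, and so is $\delta$. The functional $J_0$ and the four terms of $W$ are non-negative and homogeneous under this scaling, of degrees $2,5,4,22,20$ in $\lambda^2$. Hence

$$J(u_\lambda)\le\lambda^4J(u).$$

On the other hand, as $\lambda\to1$ we have $\|u_\lambda-u\|_1\to0$ and $\max_t|\int_0^t(u_\lambda-u)|\le C(1-\lambda)$. Since $u$ is an extremal, (5) and (6) give $J(u_\lambda)\ge J(u)-o(1-\lambda)$. Therefore $J(u)=0$, and so $u=\hat u$. Q.E.D.

Since (B$_\kappa$) implies (B$_{\kappa+1}$), Theorems 4.1 and 5.1 prove Theorem 1.1(b).

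**Remark 5.1** The construction also shows that strict local optimality is algorithmically undecidable for polynomial problems with rational coefficients, $U=[0,1]^2$ and an extremal satisfying (B$_1$). Modify $P$ to allow the heights $\delta,2\delta,\dots,d\delta$, with counts $n_1,\dots,n_d$. Solving a Vandermonde system expresses each $\delta^{2d+1}n_i$ as a rational polynomial in $\delta,M_1,\dots,M_d$. Given a non-constant integer polynomial $D$, replace $Q_\alpha Q_\beta$ by $\delta^{(2d+1)\deg D}D(n_1,\dots,n_d)$. If $D$ has no root in non-negative integers, $\hat u$ is the unique minimizer. Otherwise the controls constructed above, with these counts, have zero cost for all small $\tau$. The existence of such a root is undecidable [9].

## 6 Convergence rate of the Euler discretization

Let $h=T/N$ and $t_i=ih$. The Euler problem is to minimize

$$J_h(u)=\varphi(x_N)+h\sum_{i=0}^{N-1}g(t_i,x_i,u_i),\qquad x_{i+1}=x_i+hf(t_i,x_i,u_i),\quad x_0=x^0,$$

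over $u_i\in U$. We identify $(u_i)$ with a step function.

For $u\in\mathcal U$ let $\Pi u$ be its cellwise average. Since $f$ and $g$ are affine in $u$, the local error is $O(h^2)$ uniformly in $u$. Hence the Euler trajectory of $\Pi u$ is within $Ch$ of $x_u$, and $|J_h(\Pi u)-J(u)|\le Ch$. It follows that every discrete minimizer $u_h$ satisfies $J(u_h)\le\min J+Ch$.

The discrete state and co-state of $u_h$ are within $Ch$ of $x_{u_h}$ and $p_{u_h}$. By the discrete optimality conditions, $u_h$ is therefore a $Ch$-extremal, as in [10, Section 5].

**Theorem 6.1** *Let (A) hold, and let every optimal control satisfy (K). There are $C,\theta>0$ such that, for all small $h$ and every discrete global minimizer $u_h$, some optimal control $\bar u$ satisfies*
$$\|x_{u_h}-x_{\bar u}\|_\infty+\|p_{u_h}-p_{\bar u}\|_\infty\le Ch^\theta.$$
*If the optimal control $\hat u$ is unique and also satisfies (B$_\kappa$), then $\|u_h-\hat u\|_1\le Ch^{\theta/\kappa}$.*

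**Proof.** The curves $q_{\bar u}$ with $\bar u$ optimal form a non-empty compact set. Cover it by finitely many of the open neighborhoods given by Theorem 3.1. All weak limit points of $u_h$ as $h\to0$ are optimal, so $q_{u_h}$ lies in one of these neighborhoods for small $h$. The second claim of Theorem 3.1 gives the first estimate, and Lemma 2.1 gives the second. Q.E.D.

Compared with [2, 7, 10], this theorem does not specify the exponent. On the other hand, it needs no second-order condition and no a priori closeness of the discrete solutions. Without (K), no rate can be guaranteed.

**Theorem 6.2** *For the arbitrarily prescribed modulus $\omega$, in Problems I and II every discrete global minimizer satisfies*
$$\|u_h-\hat u\|_1\ge\omega(h)\quad\text{for all sufficiently small }h.$$

**Proof.** The scheme replaces each integral by its left Riemann sum along the Euler trajectory. So the discrete versions of $J_0$ and $W$ are non-negative, while the bracket in (17) becomes $-\frac h2\int l_1(u)^2dt$. Hence

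$$J_h(u_h)\ge-Ch\|u_h-\hat u\|_1.\tag{19}$$

Choose $k$ such that $1/b_{k+2}<h\le1/b_{k+1}$, and let $v=\Pi u^k$. We estimate the terms of $J_h(v)$.

The discrete $J_0$ vanishes at $v$. In Problem I this is because $l_0(u^k)=0$ up to the time after which $u^k=0$.

The discrete values of $\zeta(\ell)$, $P$ and $Q_\alpha Q_\beta$ are $O(h)$, since their exact values for $u^k$ are at most $h$ in absolute value. Every cell with $l_2(v)>0$ contains a time at which $e^2+2\zeta=0$ for $u^k$, so the discrete value of this expression is $O(h)$ there. Thus the discrete $W$ is at most $Ch^2$.

Finally, $\int l_1(v)\,dt=\tau=1/(12b_k)$, and $l_1(v)$ is supported in an interval of length at most $C\tau$. The Cauchy–Schwarz inequality gives $\int l_1(v)^2dt\ge c/b_k$.

Altogether $J_h(u_h)\le J_h(v)\le Ch^2-ch/b_k$. By (11), $h\le b_k^{-2}$ and $\omega(h)\le b_k^{-2}$. So (19) yields $\|u_h-\hat u\|_1\ge c/b_k\ge\omega(h)$ for large $k$. Q.E.D.

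The scheme does converge in these problems: $u_h\to0$ weakly by uniqueness, and $\|u_h\|_1\le C\int l_1(u_h)\,dt$.

**Remark 6.1** In Problem I the switching functions vanish at $t=0$, which the assumptions in [10] allow. The slow convergence does not depend on this. Let $U$ be a tetrahedron with vertices $v_0,\dots,v_3$ and barycentric coordinates $u_0,\dots,u_3$, and put $\eta_i(t)=\int_0^tu_i$. Take $l_1=u_1+u_2$, $l_2=u_2$, $e$ as in Problem I, and

$$J_0=\int_0^1\big[\eta_3(3u_0+2u_1+u_2)+(\eta_1+2\eta_2)u_0\big]dt+\big(\eta_0(1)-\tfrac12\big)^2.$$

By Lemma 5.1, the only control of zero cost switches from $v_0$ to $v_3$ at $t=\frac12$. For it, $\langle\hat\sigma(t),v_j-v_i\rangle=(j-i)(\frac12-t)$, so (B$_1$) holds with interior zeros only. Inserting the non-zero part of $u^k$ at $t=\frac12$ keeps both $J_0$ and its discrete version equal to zero. The proof of Theorem 6.2 then applies unchanged.
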